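\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1\!\restriction_{#2}}
\newcommand{\osg}[1]{\left[#1\right]^{\prec}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PS}{\mathbb{P}}

\title{A short proof of the equivalence of three notions of independence\\
on arbitrary finite probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An \emph{ensemble} for a finite probability space is an infinite sequence of sample points
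which is Martin-L\"of random for the associated Bernoulli measure.
Tadaki proved that three notions of independence for finitely many random variables on such a space coincide:
the usual one, the independence of the ensembles which the variables produce,
and independence in the sense of van Lambalgen's Theorem.
For the third notion he assumed that every variable but the last has a computable distribution.
We give a short, self-contained proof of this equivalence.
It rests on a single criterion, proved by Chebyshev's inequality and the trimming of a test,
and it does not use the half of van Lambalgen's Theorem which builds a random pair from its components.
One further application of the same inequality removes the computability assumption.
We also show by an example that the unused half is false without that assumption.
\end{abstract}

\section{Introduction}

Independence is defined in probability theory by a product formula.
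Algorithmic randomness offers another description, which concerns individual sequences of outcomes:
one sequence should remain random for an observer who knows all of the other.

Suppose, for instance, that a die is thrown forever.
One observer writes down whether each outcome is even, and a second writes down whether it is at most two.
If the die is fair, these two events are independent. If it is loaded, they may not be.

\begin{quote}
\textbf{Question}:
Are the two events independent exactly when the first record is random relative to the second?
\end{quote}

Tadaki~\cite{T} answered this affirmatively when the first event has a computable probability.
More generally, for random variables $X_1,\dots,X_n$ on a finite probability space,
he proved the equivalence of their independence, the randomness of their joint record for the product distribution,
and the randomness of each record relative to the later ones.
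For the last of these he assumed that the distributions of $X_1,\dots,X_{n-1}$ are computable.
This equivalence, established in Sections~7 and~8 of \cite{T}, is the main theorem which we reprove here.

\subsection{Historical background}

Von Mises~\cite{vM64} described probability, and independence in particular,
by the limiting frequencies in a sequence of outcomes and in selected subsequences of it.
Martin-L\"of~\cite{M66} replaced selection rules by effective tests.
Van Lambalgen's Theorem~\cite{vL87} says that, for a product of computable measures,
a pair is random if and only if one component is random and the other is random relative to it.

The shortest proofs of that theorem known to us use a separate argument for each half.
To pass from the pair to its components, one \emph{trims} an oracle test so that it is small for every oracle.
To pass from the components to the pair, one shows that a test on the product has small sections at every random point.
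Bauwens, Shen, and Takahashi~\cite{BST} explain both arguments concisely,
and Rute~\cite[Lemma~12]{R16} gives a version of the second with integral tests.
Takahashi~\cite{Tak11} treats computable joint measures which need not be products,
and gives conditions for independence in terms of complexity.

The tests in \cite{T} have no access to the probabilities, which need not be computable.
Such tests are called \emph{Hippocratic} or \emph{blind}.
Kjos-Hanssen~\cite{KH10} proved that, for a biased coin, access to the bias does not change the notion of randomness,
because a random sequence computes the bias.
Bienvenu et al.~\cite{BGHRS} extended this to other classes of measures.

Tadaki's proof of the equivalence, which he carried over to countable sample spaces in \cite{T2},
is the only one that we have found. It has five steps:
\begin{enumerate}
\item[(a)] random variables map ensembles to ensembles;
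\item[(b)] a law of large numbers holds, so that an ensemble determines its distribution;
\item[(c)] a random pair has relatively random components;
\item[(d)] relatively random components form a random pair;
\item[(e)] an induction with additional oracles extends (c) and (d) to $n$ components.
\end{enumerate}
The works cited above shorten the individual steps, but the scheme still needs all five.

\subsection{Contribution of the paper}

We replace this scheme by one criterion (Theorem~\ref{criterion}).
If $\alpha$ is an ensemble, then the record $X(\alpha)$ is random for a distribution $Q$ relative to $Y(\alpha)$
exactly when $X$ has distribution $Q$ and is independent of $Y$.
The whole equivalence (Theorem~\ref{main}) follows by substitution.

The saving comes from the following observation.
The records in question all come from one ensemble, so their joint frequencies converge to the joint distribution.
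Relative randomness forces these frequencies to factor, and this is already the product formula.
Thus it suffices to do step~(b) with an oracle present, which takes the same variance computation as without one.
Steps~(d) and~(e) disappear, and (a) is the case of (c) with a constant oracle.
What remains is one use of Chebyshev's inequality and one trimming argument.
We need no Chernoff bound, universal test, or complexity theory.

The new route also proves more.
Theorem~\ref{main} holds for \emph{every} finite probability space, with no computability assumption.
We have not found this form of the theorem, or the criterion, in the literature.
Step~(d) is false in this generality (Proposition~\ref{counterexample}), so the earlier scheme does not extend to it.

The individual tools are not new.
Reading independence from the frequencies along selected places goes back to von Mises~\cite{vM64}.
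Trimming is the usual argument for step~(c); see \cite[Section~6]{BST} and \cite[Section~3.4]{N09}.
From Kjos-Hanssen~\cite{KH10} we take Chebyshev's inequality at exponentially growing sample sizes,
the use of rational thresholds, and the idea of letting a test estimate an unknown distribution from the sequence being tested.
We need only an upper confidence bound for the distribution, and never compute it.

For completeness we also prove Tadaki's generalizations of van Lambalgen's Theorem, under his hypotheses (Theorem~\ref{gvL}).
One direction is a special case of the criterion.
For the other we use the known argument with integral tests, and claim no novelty.

\subsection{Organization of the paper}

Section~\ref{preliminaries} fixes the definitions.
Section~\ref{equivalence} states the main theorem and deduces it from the criterion, which is proved in Section~\ref{proof}.
Under Tadaki's hypotheses the proof is complete at the end of Section~\ref{if-part},
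and Section~\ref{removing} removes those hypotheses.
Section~\ref{vL}, on which nothing earlier depends, treats van Lambalgen's Theorem.
Section~\ref{concluding} concludes.

\section{Preliminaries}
\label{preliminaries}

\subsection{Basic notation and definitions}

We mostly follow the notation of \cite{T}.
An \emph{alphabet} is a non-empty finite set.
For an alphabet $\Omega$, the sets of finite strings and of infinite sequences over $\Omega$ are $\Omega^*$ and $\Omega^\infty$.
We write $\alpha(i)$ for the $i$th symbol of $\alpha$, and $\rest{\alpha}{s}$ for its prefix of length $s$.
For $S\subset\Omega^*$, the open set of sequences with a prefix in $S$ is $\osg{S}$.

Let $\PS(\Omega)$ be the set of probability distributions on $\Omega$.
Its elements are called \emph{finite probability spaces}. They may take the value $0$,
and they are called \emph{computable} if all their values are computable reals.
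For $P\in\PS(\Omega)$, the \emph{Bernoulli measure} $\lambda_P$ on $\Omega^\infty$
makes the symbols independent, each with distribution $P$.
For any $R\colon\Omega\to[0,\infty)$ and $S\subset\Omega^s$, put
\[
  R(S):=\sum_{\sigma\in S}R(\sigma(1))\dotsm R(\sigma(s)).
\]
This is continuous and non-decreasing in the values of $R$, and $P(S)=\lambda_P(\osg{S})$ for $P\in\PS(\Omega)$.

A \emph{random variable} on $\Omega$ is a map $X$ from $\Omega$ to an alphabet.
Its distribution under $P$ is $X(P)$,
and $X(\alpha)$ is the sequence $X(\alpha(1))X(\alpha(2))\dotsc$.
The symbol $\times$ denotes the product of distributions, the pairing of random variables,
and the symbolwise pairing of sequences.
Thus $(X\times Y)(\alpha)=X(\alpha)\times Y(\alpha)$,
and $X_1,\dots,X_n$ are \emph{independent on $P$} if
\[
  (X_1\times\dots\times X_n)(P)=X_1(P)\times\dots\times X_n(P).
\]

\subsection{Martin-L\"of $P$-randomness}

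An \emph{oracle} is a finite, possibly empty, list of infinite sequences over alphabets.
A list gives the same information as its symbolwise pairing, and a constant sequence gives none.
Sets $U_1,U_2,\dotsc\subset\Omega^\infty$ are \emph{uniformly effectively open relative to} an oracle $\beta$
if $U_m=\osg{C_m}$, where $\{(m,\sigma)\mid\sigma\in C_m\}$ is recursively enumerable relative to $\beta$.
Equivalently, some algorithm which is given $m$ and may read $\omega$ and $\beta$ halts exactly when $\omega\in U_m$.

\begin{definition}\label{randomness}
Let $P\in\PS(\Omega)$.
A \emph{$P$-test relative to $\beta$} is a sequence $(U_m)_{m\ge1}$, uniformly effectively open relative to $\beta$,
such that $\lambda_P(U_m)\le c\,2^{-m}$ for some constant $c$ and all $m$.
A sequence is \emph{$P$-random relative to $\beta$} if it lies outside $\bigcap_m U_m$ for every such test.
An \emph{ensemble for $P$} is a sequence which is $P$-random relative to the empty oracle.
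Ensembles $\alpha_1,\dots,\alpha_n$ for $P_1,\dots,P_n$ are \emph{independent}
if $\alpha_1\times\dots\times\alpha_n$ is an ensemble for $P_1\times\dots\times P_n$.
\end{definition}

In \cite{T} a test must satisfy $\lambda_P(U_m)<2^{-m}$, and each $C_m$ must be prefix-free.
This gives the same random sequences.
The first requirement is met by shifting the index.
For the second, take the strings $\sigma$ which have a prefix enumerated into $C_m$ within $\abs{\sigma}$ steps.
They form a set which generates $U_m$ and is decidable from $\beta$, uniformly in $m$,
and we replace $C_m$ by its minimal elements.

For fixed $P$ and $\beta$ there are countably many tests, each defining a null set.
Hence sequences which are $P$-random relative to $\beta$ exist.

\section{Equivalence between the three independence notions}
\label{equivalence}

The following is Tadaki's theorem, without its computability assumption.

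\begin{theorem}[Main theorem]\label{main}
Let $\Omega$ be an alphabet, let $P\in\PS(\Omega)$, and let $X_1,\dots,X_n$ be random variables on $\Omega$.
Let $\alpha$ be an ensemble for $P$.
Then each $X_k(\alpha)$ is an ensemble for $X_k(P)$ and for no other distribution, and the following are equivalent.
\begin{enumerate}
\item The random variables $X_1,\dots,X_n$ are independent on $P$.
\item The ensembles $X_1(\alpha),\dots,X_n(\alpha)$ are independent.
\item For each $k<n$, the sequence $X_k(\alpha)$ is $X_k(P)$-random relative to $X_{k+1}(\alpha),\dots,X_n(\alpha)$.
\end{enumerate}
\end{theorem}

Ensembles exist, and condition~(i) does not mention $\alpha$.
So each of (ii) and (iii) may equally be required for \emph{every} ensemble or for \emph{some} ensemble,
which are the forms stated in \cite{T}.

We deduce Theorem~\ref{main} from the next result.
The oracle $\beta$ in it is needed only in Section~\ref{vL}, and may be taken to be empty until then.

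\begin{theorem}[Criterion for relative randomness]\label{criterion}
Let $\Omega$, $\Gamma$, and $\Theta$ be alphabets, let $P\in\PS(\Omega)$ and $Q\in\PS(\Gamma)$,
and let $X\colon\Omega\to\Gamma$ and $Y\colon\Omega\to\Theta$.
Suppose that $\alpha$ is $P$-random relative to an oracle $\beta$.
Then $X(\alpha)$ is $Q$-random relative to $Y(\alpha),\beta$ if and only if
\begin{equation}\label{factor}
  (X\times Y)(P)=Q\times Y(P).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
With $Y$ constant, Theorem~\ref{criterion} says that $X(\alpha)$ is an ensemble for $Q$ if and only if $X(P)=Q$.
Taking $X=X_k$ gives the first assertion.
Taking $X=X_1\times\dots\times X_n$ and $Q=X_1(P)\times\dots\times X_n(P)$ gives (i) $\Leftrightarrow$ (ii).

With $X=X_k$, $Y=X_{k+1}\times\dots\times X_n$, and $Q=X_k(P)$, Theorem~\ref{criterion} turns (iii) into
\[
  (X_k\times\dots\times X_n)(P)=X_k(P)\times(X_{k+1}\times\dots\times X_n)(P)\qquad(k<n).
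\]
These equations give (i) by successive substitution, and follow from (i) by taking marginals.
\end{proof}

Events are independent exactly when their indicator functions are. Hence we obtain the version for events.

\begin{corollary}
Let $P\in\PS(\Omega)$, let $\alpha$ be an ensemble for $P$, and let $A_1,\dots,A_n\subset\Omega$.
These events are independent on $P$ if and only if their indicator functions satisfy condition~(ii) of Theorem~\ref{main},
and if and only if they satisfy condition~(iii).\qed
\end{corollary}

\section{The proof of the criterion}
\label{proof}

Throughout this section, $x:=X(\alpha)$ and $y:=Y(\alpha)$.

\subsection{The proof of the ``only if'' part of Theorem~\ref{criterion}}
\label{only-if-part}

For a sequence $\xi$, let $F_j^{\xi}(a)$ be the fraction of its first $8^j$ symbols which equal $a$.
For $\xi\in\Gamma^\infty$, $\eta\in\Theta^\infty$, $a\in\Gamma$, and $b\in\Theta$, put
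\[
  D_j^{\xi,\eta}(a,b):=F_j^{\xi\times\eta}(a,b)-Q(a)F_j^{\eta}(b)
  =8^{-j}\sum_{i\le 8^j,\ \eta(i)=b}\bigl(\mathbf{1}_{\xi(i)=a}-Q(a)\bigr).
\]
If $\eta$ is fixed and $\xi$ has law $\lambda_Q$, the summands are independent, with mean $0$ and variance at most $1$.
So $D_j^{\xi,\eta}(a,b)$ has variance at most $8^{-j}$, and Chebyshev's inequality gives
\begin{equation}\label{chebyshev}
  \lambda_Q\left\{\xi\Bigm|\abs{D_j^{\xi,\eta}(a,b)}>2^{-j}\text{ for some }j>m\right\}
  \le\sum_{j>m}4^j\,8^{-j}=2^{-m}.
\end{equation}
When $\eta=bbb\dotsc$, we have simply $D_j^{\xi,\eta}(a,b)=F_j^\xi(a)-Q(a)$.

\begin{lemma}\label{frequency}
Let $Q\in\PS(\Gamma)$, and let $\xi\in\Gamma^\infty$ be $Q$-random relative to $\eta\in\Theta^\infty$.
Then $D_j^{\xi,\eta}(a,b)\to0$ as $j\to\infty$, for all $a\in\Gamma$ and $b\in\Theta$.
\end{lemma}

\begin{proof}
Fix $a$, $b$, and a rational $q>Q(a)$. The sets
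\[
  U_m:=\left\{\zeta\in\Gamma^\infty\Bigm| F_j^{\zeta\times\eta}(a,b)>qF_j^\eta(b)+2^{-j}\text{ for some }j>m\right\}
\]
are uniformly effectively open relative to $\eta$, and $\lambda_Q(U_m)\le2^{-m}$ by \eqref{chebyshev}.
So $\xi\notin U_m$ for some $m$, whence $D_j^{\xi,\eta}(a,b)\le q-Q(a)+2^{-j}$ for all $j>m$.
As $q$ was arbitrary, $\limsup_j D_j^{\xi,\eta}(a,b)\le0$.
This holds for every $a$, and $\sum_a D_j^{\xi,\eta}(a,b)=0$, so each term tends to $0$.
\end{proof}

Applied to $\alpha$ and $P$ with a constant oracle, the lemma gives $F_j^\alpha\to P$.
Summing over the fibres of any random variable $Z$ on $\Omega$, we get
\begin{equation}\label{LLN}
  F_j^{Z(\alpha)}\to Z(P).
\end{equation}
Now suppose that $x$ is $Q$-random relative to $y,\beta$, and hence relative to $y$.
Then $D_j^{x,y}(a,b)$ tends to $0$ by the lemma,
and tends to $P(X=a\;\&\;Y=b)-Q(a)P(Y=b)$ by \eqref{LLN}.
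This proves \eqref{factor}.

\subsection{The proof of the ``if'' part when $Q$ is computable or $Y$ is constant}
\label{if-part}

Assume \eqref{factor}.
Then, if $\omega$ has law $\lambda_P$, the sequences $X(\omega)$ and $Y(\omega)$ are independent,
and $X(\omega)$ has law $\lambda_Q$.
Suppose for a contradiction that $x\in\bigcap_m U_m$ for a $Q$-test $(U_m)$ relative to $y,\beta$.
We may assume that $\lambda_Q(U_m)<2^{-m}$.

Fix a machine which enumerates this test from $y,\beta$, and run it with an arbitrary $\eta\in\Theta^\infty$ in place of $y$.
Let $S_{m,s}^\eta$ be the set of strings in $\Gamma^s$ with a prefix which it enumerates into level $m$ within $s$ steps.
This finite set is computable from $m$, $s$, $\eta$, and $\beta$.
The sets $\osg{S^\eta_{m,s}}$ increase with $s$, and for $\eta=y$ their union is $U_m$.
Define the open sets
\[
  T_m:=\left\{\omega\in\Omega^\infty\Bigm|
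  \text{for some $s$, }\ \rest{X(\omega)}{s}\in S^{Y(\omega)}_{m,s}
  \ \text{ and }\ Q\bigl(S^{Y(\omega)}_{m,s}\bigr)<2^{-m}\right\}.
\]
Then $\alpha\in T_m$, because $x\in U_m$ and $\lambda_Q(U_m)<2^{-m}$.
Once $Y(\omega)$ is fixed, $T_m$ requires $X(\omega)$ to lie in a union of nested sets,
each of $\lambda_Q$-measure less than $2^{-m}$.
By independence and Fubini's theorem,
\begin{equation}\label{trimmed}
  \lambda_P(T_m)\le2^{-m}.
\end{equation}

If $Q$ is computable, the strict inequality in the definition of $T_m$ is semidecidable.
If $Y$ is constant, then $Y(\omega)=y$ and that inequality always holds.
In either case $(T_m)$ is a $P$-test relative to $\beta$ which captures $\alpha$, a contradiction.

These two cases are all that the proof of Theorem~\ref{main} uses when $X_1(P),\dots,X_{n-1}(P)$ are computable.
Tadaki's theorem is therefore proved.

\subsection{The proof of the ``if'' part in general}
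\label{removing}

We keep the assumptions and the sets $T_m$ of Section~\ref{if-part};
the bound \eqref{trimmed} and the membership $\alpha\in T_m$ hold for any $Q$ and $Y$.
We now replace $Q$ in the definition of $T_m$ by the rational estimate $R_j^\omega(a):=F_j^{X(\omega)}(a)+2^{-j}$:
\[
  W_m:=\left\{\omega\in\Omega^\infty\Bigm|
  \text{for some $s$ and some $j>m$, }\ \rest{X(\omega)}{s}\in S^{Y(\omega)}_{m,s}
  \ \text{ and }\ R_j^\omega\bigl(S^{Y(\omega)}_{m,s}\bigr)<2^{-m}\right\}.
\]
These sets are uniformly effectively open relative to $\beta$.

If $\omega\in W_m\setminus T_m$, then $R_j^\omega(S)<Q(S)$ for some $j>m$ and some set $S$.
By monotonicity, $R_j^\omega(a)<Q(a)$ for some $a\in\Gamma$.
For each $a$, this happens for some $j>m$ with probability at most $2^{-m}$, by \eqref{chebyshev} with $\eta$ constant.
Together with \eqref{trimmed}, this gives
\[
  \lambda_P(W_m)\le(1+\#\Gamma)\,2^{-m},
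\]
so $(W_m)$ is a $P$-test relative to $\beta$.

Finally, $R_j^\alpha\to X(P)=Q$ by \eqref{LLN} and \eqref{factor}.
By continuity, any $s$ which witnesses $\alpha\in T_m$ also witnesses $\alpha\in W_m$, with any large enough $j$.
Thus $\alpha\in\bigcap_m W_m$, a contradiction.
This finishes the proof of Theorem~\ref{criterion}, and with it that of Theorem~\ref{main}.\qed

\section{The relation to van Lambalgen's Theorem}
\label{vL}

The next theorem contains the three generalizations of van Lambalgen's Theorem in \cite[Section~8]{T}.
Unlike Theorem~\ref{main}, it concerns sequences which are not assumed to come from a common ensemble.

\begin{theorem}\label{gvL}
Let $P_k\in\PS(\Omega_k)$ and $\alpha_k\in\Omega_k^\infty$ for $k=1,\dots,n$, and let $\beta$ be an oracle.
Consider the following conditions.
\begin{enumerate}
\item $\alpha_1\times\dots\times\alpha_n$ is $P_1\times\dots\times P_n$-random relative to $\beta$.
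\item For each $k\le n$, the sequence $\alpha_k$ is $P_k$-random relative to $\alpha_{k+1},\dots,\alpha_n,\beta$.
\end{enumerate}
Then (i) implies (ii). If $P_1,\dots,P_{n-1}$ are computable, then (ii) implies (i).
\end{theorem}

\begin{proof}
For (i) $\Rightarrow$ (ii), apply Theorem~\ref{criterion} on the product space,
with $Q=P_k$, with $X$ the $k$th projection, and with $Y$ the projection to the later coordinates (constant if $k=n$).

For the converse we use the argument with integral tests; compare \cite[Lemma~12]{R16}.
It suffices to treat $n=2$, since we can then adjoin $\alpha_k$ to $\alpha_{k+1}\times\dots\times\alpha_n$ for $k=n-1,\dots,1$.
Let $(U_m)$ be a $P_1\times P_2$-test relative to $\beta$, and put
\[
  U_m^\eta:=\{\xi\mid\xi\times\eta\in U_m\},\qquad
  t(\eta):=\sum_{m\ge1}2^m\lambda_{P_1}(U_{2m}^\eta).
\]
By Fubini's theorem, $\int t\,d\lambda_{P_2}<\infty$.
Since $P_1$ is computable, $t(\eta)$ can be approximated from below using $\eta$ and $\beta$, uniformly in $\eta$.
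By Markov's inequality, the sets $\{\eta\mid t(\eta)>2^l\}$, $l\ge1$, therefore form a $P_2$-test relative to $\beta$.
Hence $t(\alpha_2)<\infty$.
As $\lambda_{P_1}(U_{2m}^{\alpha_2})\le t(\alpha_2)2^{-m}$,
the sets $U_{2m}^{\alpha_2}$ form a $P_1$-test relative to $\alpha_2,\beta$.
So $\alpha_1$ avoids one of them, that is, $\alpha_1\times\alpha_2\notin U_{2m}$ for some $m$.
\end{proof}

The implication (ii) $\Rightarrow$ (i), which the proof of Theorem~\ref{main} avoided, does need its hypothesis.
The example below exploits Kjos-Hanssen's observation~\cite{KH10} that a random sequence reveals its bias.
Day and Reimann~\cite{DR14} also note that one direction of van Lambalgen's Theorem fails
for products of two different measures which need not be computable.

\begin{proposition}\label{counterexample}
There are $P_1,P_2\in\PS(\{0,1\})$, with $P_2$ uniform, an ensemble $\alpha_2$ for $P_2$,
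and a sequence $\alpha_1$ which is $P_1$-random relative to $\alpha_2$,
such that $\alpha_1\times\alpha_2$ is not an ensemble for $P_1\times P_2$.
\end{proposition}

\begin{proof}
Write $0.\eta$ for the real with binary expansion $\eta$.
Choose any ensemble $\alpha_2$ for the uniform $P_2$, set $P_1(1):=0.\alpha_2$,
and choose $\alpha_1$ to be $P_1$-random relative to $\alpha_2$.
By \eqref{chebyshev}, the sets
\[
  \left\{\xi\Bigm|\bigl|F_j^\xi(1)-0.\alpha_2\bigr|>2^{-j}\text{ for some }j>m\right\}
\]
form a $P_1$-test relative to $\alpha_2$.
So $\bigl|F_j^{\alpha_1}(1)-0.\alpha_2\bigr|\le2^{-j}$ for all large $j$.
Hence $\alpha_1\times\alpha_2$ lies in each of the uniformly effectively open sets
\[
  V_m:=\left\{\xi\times\eta\Bigm|\bigl|F_j^\xi(1)-0.\eta\bigr|<2^{1-j}\text{ for some }j>m\right\}.
\]
Under $\lambda_{P_1\times P_2}$, the real $0.\eta$ is uniform on $[0,1]$ and independent of $\xi$.
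Thus $V_m$ has measure at most $\sum_{j>m}2^{2-j}=4\cdot2^{-m}$, and $(V_m)$ is a $P_1\times P_2$-test.
\end{proof}

\section{Concluding remarks}
\label{concluding}

For records drawn from one ensemble over a finite alphabet, relative randomness is decided by the joint distribution alone.
Computability matters only when separately given sequences are to be assembled into an ensemble, as in Theorem~\ref{gvL}.

Applications of the equivalence lose their computability assumptions accordingly.
For example, an encryption scheme with finite message, key, and ciphertext spaces is \emph{perfectly secret}
if message and ciphertext are independent for every message distribution.
By Theorem~\ref{main}, this holds exactly when, for every message distribution and every ensemble of message--key pairs,
the sequence of ciphertexts is random for the ciphertext distribution relative to the sequence of messages.
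The corresponding statement in \cite[Section~10.2]{T} assumes computable key and message distributions.

We have used the finiteness of the alphabets in Lemma~\ref{frequency}, in \eqref{LLN}, and in Section~\ref{removing}.
The countably infinite sample spaces of \cite{T2} are not treated here.

\end{document}
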